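# Near-Lossless Universal Outliers for k-Median, k-Means and Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which points are best discarded as outliers depends on the number of clusters and on the objective. Lattanzi, Leonardi, Mirrokni and Razenshteyn showed that, for $k$-center, one set of $z^2$ points can replace the optimal $z$ outliers for all $k$ at a constant-factor loss.

We show that any $n$ points in a metric space can be ranked once, in $O(n^2\log n)$ time, with the following guarantee. For all $z$, $\varepsilon$ and $k$, after deleting the first $O(\frac z\varepsilon\log\frac z\varepsilon)$ points, the optimal $k$-median and $k$-means costs are at most $1+\varepsilon$ times the optimum with $z$ outliers. We use no extra centers and assume nothing about cluster sizes. Centers may lie anywhere in the space, including at deleted points. Deleting the first $O(z\log z)$ points loses a constant factor for all monotone symmetric norms at once, and yields a constant-factor hierarchical clustering for each norm. The second size bound is asymptotically optimal, and the first is optimal up to its logarithm.

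For any single norm, a set of $O(\frac z\varepsilon\log^2\frac z\varepsilon)$ points with loss $1+\varepsilon$ exists. For $k$-center it cannot be found in polynomial time unless P = NP, and in general no such set serves all norms at once.

## 1. INTRODUCTION

Data is usually cleaned before it is clustered. The analyst removes suspicious points and only afterwards tries different objectives and numbers of clusters. In hierarchical clustering this order is built in, since a single tree describes all values of $k$. The standard formulation of clustering with outliers [4] instead chooses the $z$ outliers together with the $k$ centers, and the best choice can change completely from one $k$ to the next.

Lattanzi, Leonardi, Mirrokni and Razenshteyn [12] connected the two views through *universal outliers*: one set of points whose removal competes, for every $k$, with the best $z$ outliers for that $k$. For $k$-center they obtained a set of size $z^2$ that loses a factor 28, or a larger constant in polynomial time. Their construction is specific to $k$-center and solves a robust clustering problem for every $k$.

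This leaves a broader question. How much is lost by cleaning the data before knowing how it will be clustered? We show that for $k$-median and $k$-means the loss can be made arbitrarily small, while deleting a number of points that is independent of $n$ and $k$ and nearly linear in $z$.

**Our Contributions.** The objective is a monotone symmetric norm of the vector of distances to the centers. Centers may lie anywhere in the ambient metric space, including at deleted points. Our main result (Theorem 5) is a deterministic $O(n^2\log n)$-time ranking of the points. It depends only on their pairwise distances and has the following properties for all $z$ and $\varepsilon$.

1. Deleting the first $O(\frac z\varepsilon\log\frac z\varepsilon)$ points loses at most a factor $1+\varepsilon$ against the optimal $z$ outliers, for all $k$, for both $k$-median and $k$-means. The same holds for each fixed $\ell_p$ with $p<\infty$.
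2. Deleting the first $O(z\log z)$ points loses at most an absolute constant factor, for all $k$ and all norms. For each norm, the remaining points have a hierarchical clustering that is within a constant factor of the robust optimum at every level (Corollary 13).

Running time aside, a small loss is possible for every objective in this class.

3. For each norm, including $k$-center, there is a set of $O(\frac z\varepsilon\log^2\frac z\varepsilon)$ points, depending on the norm, that loses at most $1+\varepsilon$ for all $k$ (Theorem 11).

We complement these results with lower bounds (Lemmas 1–4).

4. For every norm, a constant loss requires $\Omega(z\log z)$ deletions in the worst case. For $k$-median and $k$-means, loss $1+\varepsilon$ also requires $\lfloor z/\varepsilon\rfloor$ deletions.
5. Already for $z=1$, loss $5/4$ for all norms at once can require $\Omega(\log n)$ deletions. For $k$-center with $z=1$, a set of constant size with loss below 2 cannot be found in polynomial time unless P = NP.

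Item 2 conflicts with the $\Omega(z^2)$ lower bound stated in [12, Lemma 1]. That lemma is incorrect, as we explain in Section 4.1.1.

## 2. RELATED WORK

Charikar et al. [4] initiated the study of approximation algorithms for clustering with outliers. For a single $k$, constant factors with exactly $z$ outliers are known for $k$-median and $k$-means [5, 11]; see [18] for recent progress. Without outliers, constant-factor hierarchies are due to Dasgupta and Long [6], Plaxton [16] and Lin et al. [13]. Chakrabarty and Swamy [3] give a constant-factor algorithm for general monotone symmetric norms, without outliers. To our knowledge, universal outliers have been studied only for $k$-center [12].

The closest other results reduce robust $k$-means to ordinary $k$-means by deleting points. Im et al. [9] lose a factor 9 and delete $(3k+2)z$ points, given the optimal cost for one value of $k$. Jiang and Zhou [10] use nearest-neighbor scores to delete exactly $z$ points. They lose a factor 5.98 when all optimal clusters have at least $3z$ points, and less when the clusters are larger. Without assumptions on cluster sizes, Theorem 5 loses $1+\varepsilon$ and deletes $O(\frac z\varepsilon\log K)$ points for all $k\le K$ together. Bhaskara et al. [2] also discard $O(z\log k)$ points, for a single $k$ and with ratio $O(\log k)$.

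We use several known ideas. Ranking by the distance to the $m$-th nearest neighbor is due to Ramaswamy et al. [17]. Reusing the center of a fully deleted cluster appears in [12, Lemma 4]. Our selection of disjoint balls is the Vitali covering argument, and related greedy rules appear in [15]. Section 4.3 uses standard ball growing [1].

## 3. PRELIMINARIES

Let $(M,d)$ be a metric space and let $X$ consist of $n$ points of $M$, with repetitions allowed. Let $B(x,t)$ and $B^\circ(x,t)$ be the sets of points of $X$ at distance at most $t$, and less than $t$, from $x\in M$. Logarithms are binary, and are read as at least 1 inside asymptotic notation. Throughout, $z\ge1$ is an integer and $0<\varepsilon\le1$.

A *norm* $f$ always means a norm on $\mathbb R^n$ that is invariant under permutations and monotone on nonnegative vectors. Let $\varphi(t)$ be its value on a 0/1 vector with $\min\{t,n\}$ ones. The function $\varphi$ is nondecreasing and subadditive. We normalize $\varphi(1)=1$, so that $\|u\|_\infty\le f(u)\le\|u\|_1$ for $u\ge0$.

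The cost of centers $C\subseteq M$ on $Y\subseteq X$ is $f$ applied to $(d(x,C))_{x\in Y}$, padded with zeros. Let $\mathrm{OPT}_k(Y)$ be the minimum cost over $|C|\le k$. We assume it is attained, as it is when $M$ is finite or Euclidean. Put
$$\mathrm{OPT}_k^z=\min_{|O|\le z}\mathrm{OPT}_k(X\setminus O),$$
and let $O_k$ be a minimizer. The norms $\ell_1$ and $\ell_\infty$ give $k$-median and $k$-center, and the $k$-means cost is the square of the $\ell_2$ cost.

A set $S$ is *$\alpha$-universal* (for $f$ and $z$) if $\mathrm{OPT}_k(X\setminus S)\le\alpha\cdot\mathrm{OPT}_k^z$ for all $k$. Every superset of an $\alpha$-universal set is $\alpha$-universal.

## 4. UNIVERSAL OUTLIERS AND SYMMETRIC NORMS

We begin with the limits on universal sets and then give the constructions.

### 4.1 Lower bounds

#### 4.1.1 How many points must be deleted

A *site* is a location that holds one or more points.

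**Lemma 1.** *For all $z$ and $\alpha\ge1$ there is an instance on the line on which, for every norm, each $\alpha$-universal set has at least $z+\frac z4\lfloor\log z\rfloor$ points.*

*Proof.* Let $h=\lfloor\log z\rfloor$ and put $z$ points at the origin. For $0\le g\le h$, group $g$ has sites at $jL^{-g}$ for $1\le j\le2^g$, each with $\lfloor z/2^g\rfloor$ points. Choose $L>2\alpha nz$.

For $k=2^g$, place centers at the origin and at the sites of groups $0,\dots,g-1$, and discard group $g$. This shows $\mathrm{OPT}_k^z\le nzL^{-g-1}$.

The origin and groups $0,\dots,g$ form $2k$ sites at mutual distance at least $L^{-g}$. If more than $k$ of them keep a point, the cost is at least $L^{-g}/2>\alpha\cdot\mathrm{OPT}_k^z$. Hence an $\alpha$-universal set empties $2^g$ sites of size at least $\lfloor z/2^g\rfloor\ge z/2^{g+1}$, for each $g$.

Sort the emptied sites by decreasing size. The first has $z$ points. For $1\le g\le h$, those with rank in $(2^{g-1},2^g]$ have at least $z/4$ points in total. ∎

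**Lemma 2.** *For all $z$, $\varepsilon$ and $1\le p<\infty$ there is an instance on the line with the following property for $f=\ell_p$. If $\mathrm{OPT}_k(X\setminus S)^p\le(1+\varepsilon)(\mathrm{OPT}_k^z)^p$ for all $k$, then $|S|\ge\lfloor z/\varepsilon\rfloor$.*

*Proof.* Let $b=\lfloor z/\varepsilon\rfloor$. Put $W$ points at the origin and $b$ points at $L^{-i}$ for $1\le i\le b$, where $W$ and $L$ are large. If $|S|<b$, then no site is emptied and some site $L^{-i}$ is untouched. Take $k=i$ and rescale so that this site is at 1.

Placing centers at $0,L,\dots,L^{i-1}$ and discarding $z$ points at 1 gives $(\mathrm{OPT}_k^z)^p\le b-z+b^2/L$.

Consider a solution for $X\setminus S$ whose $p$-th power cost is at most $b$. It has a center within $b$ of each of $L,\dots,L^{i-1}$, and one within $\eta=(b/(W-b))^{1/p}$ of the origin. These are all its centers, so the site at 1 pays at least $b(1-\eta)^p$. Since $b>(1+\varepsilon)(b-z)$, this contradicts the hypothesis for large $W$ and $L$. ∎

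**Remark.** The proof of [12, Lemma 1] assumes that a universal set must contain the optimal outliers of every level. However, deleting a whole cluster frees a center, which can then serve those outliers. In the notation of that proof, delete $U_{z-1}$ and the negative point of each of $U_1,\dots,U_{z-2}$. This is fewer than $2z$ points. For $k=j$, centers in $U_0,U_{z-2},\dots,U_{z-j}$ achieve the cost $O(\log^{z-j-1}n)$ required there.

#### 4.1.2 Obstacles to a small loss

The next two lemmas explain why Theorem 11 depends on the norm and comes without an efficient algorithm. Their proofs are in Appendix A.

**Lemma 3.** *For $z=1$ there are arbitrarily large instances on which every set that is $5/4$-universal for all norms has size $\Omega(\log n)$.*

**Lemma 4.** *Fix an integer $s\ge1$ and $\alpha<2$. Unless P = NP, no polynomial-time algorithm finds, in every finite metric space, an $\alpha$-universal set of size at most $s$ for $k$-center with $z=1$.*

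### 4.2 Upper bound

We do not try to identify the optimal outliers. Instead we ensure that, whenever some of them survive, the optimal solution has enough centers that can be moved to them cheaply.

For $1\le m<n/2$ define two scores:
$$\rho_m(x)=\min\{t\ge0:|B(x,t)|>m\},$$
$$R_m(x)=\max\big\{R\ge0:\ |B^\circ(x,5R)|\le2\min\{m,|B(x,R)|\}\big\}.$$
Thus $|B(x,t)|\le m$ if and only if $t<\rho_m(x)$. In the second definition $R=0$ is feasible, and a feasible $R$ stays feasible when it is increased until $5R$ equals a distance from $x$. So the maximum exists and has the form $d(x,y)/5$ with $y\in X$.

When $R=R_m(x)>0$, we call $B(x,R)$ the *core* of $x$ and $B^\circ(x,5R)$ its *island*. An island has at most $2m$ points, and at least half of them lie in its core. Ties below are broken by a fixed order on $X$.

> **Algorithm 1** Computing $S_N$, for $N$ a power of two
>
> 1. If $8N\ge n$, return $X$.
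> 2. For $m=1,2,4,\dots,N$:
>    - Let $A_m$ be the $8N$ points with the largest $\rho_m$.
>    - Scan the points with $R_m>0$ in nonincreasing order of $R_m$. Accept a point if its core is disjoint from the cores already accepted in this scan. Stop once the accepted cores hold at least $5N$ points.
>    - Let $D_m$ be the union of the islands of the accepted points.
> 3. Return $S_N=\bigcup_m(A_m\cup D_m)$.

Increasing $N$ only extends the scans and adds values of $m$, so $S_1\subseteq S_2\subseteq S_4\subseteq\cdots$. Our *ranking* lists $S_1$, then $S_2\setminus S_1$, and so on.

**Theorem 5.** *The ranking can be computed in $O(n^2\log n)$ time from the pairwise distances, and $|S_N|\le20N\log(2N)$. For every $z\le N/2$ and every $k$:*

*(a) for $f=\ell_p$ with $1\le p<\infty$,*
$$\mathrm{OPT}_k(X\setminus S_N)^p\le\Big(1+2(110p)^p\,\frac zN\Big)(\mathrm{OPT}_k^z)^p;$$

*(b) for every norm,*
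$$\mathrm{OPT}_k(X\setminus S_N)\le\Big(1+265\sqrt{\varphi(z)/\varphi(N)}\Big)\mathrm{OPT}_k^z\le266\cdot\mathrm{OPT}_k^z.$$

*If the bounds are needed only for $k\le K$, the values $m<N/K$ may be skipped, which leaves at most $20N\log(2K)$ points.*

Items 1 and 2 of the introduction correspond to $N=\Theta_p(z/\varepsilon)$ and $N=\Theta(z)$. We prove the theorem through five lemmas.

**Lemma 6.** *The size and time bounds of Theorem 5 hold.*

*Proof.* Before the last acceptance of a scan, the cores hold fewer than $5N$ points. Hence $|D_m|\le10N+2m$ and $|A_m\cup D_m|\le20N$. There are $\log(2N)$ values of $m$, and at most $\log(2K)$ of them are at least $N/K$.

Sort the distances from every point. For each $m$, all scores and one complete scan then take $O(n^2)$ time. The sets $A_m$ and $D_m$, for all $N$, are read off from prefixes of the two orders. ∎

The guarantees are trivial when $S_N=X$, so assume $8N<n$ and write $S=S_N$. A point of $X\setminus S$ is a *survivor*.

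Fix a finite set of centers $C$ and put $v_x=d(x,C)$ for all $x\in X$. Fix $r>0$ such that at most $N$ points have $v_x>r$. These points are *far*, and the others are *near*. Every point of $X$, deleted or not, is served by one closest center. Let $I(c)$ be the set of near points served by $c$. Then
$$I(c)\subseteq B(x,2r)\quad\text{for every }x\in I(c).\tag{1}$$
A center $c$ is *idle* if $B(c,4r)\subseteq S$.

**Lemma 7.** *For each $m$ used by the algorithm, either at least $2N/m$ centers are idle, or every near point $x$ with $R_m(x)\ge2r$ is served by an idle center.*

*Proof.* Let $a$ be an accepted point with $R=R_m(a)\ge2r$, and let $c$ serve a near point within $2R$ of $a$. Then
$$B(c,4r)\subseteq B(a,2R+5r)\subseteq B^\circ(a,5R)\subseteq S.$$
So $c$ is idle and $|I(c)|\le2m$.

Suppose that a near point $x$ with $R_m(x)\ge2r$ has a center that is not idle. If the scan reached $x$, then the core of $x$ meets the core of an accepted point $a$ with $R_m(a)\ge R_m(x)$, possibly $a=x$. This gives $d(x,a)\le2R_m(a)$, contradicting the previous paragraph.

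So the scan stopped before $x$. The accepted cores therefore have radii at least $2r$ and contain at least $5N-N=4N$ near points. The centers of these points are idle, and each serves at most $2m$ near points. ∎

We next show that a survivor with a small neighborhood forces many centers to be either idle or cheap to close.

**Lemma 8.** *Let $m$ be a value used by the algorithm, and suppose a survivor $y$ has $|B(y,2r)|\le m$. Then either at least $2N/m$ centers are idle, or there is a set $Q\subseteq C$ with $|Q|\ge2N/m$ such that each center in $Q$ serves at most $2m$ points and lies within $22r$ of $C\setminus Q$.*

*Proof.* Since $y\notin A_m$, every $x\in A_m$ has $\rho_m(x)\ge\rho_m(y)>2r$, that is, $|B(x,2r)|\le m$.

Call a center $c$ *balanced* if it serves at most $2|I(c)|$ points. An unbalanced center serves fewer near points than far points, so the unbalanced centers serve at most $N$ near points in total. Hence at least $6N$ points of $A_m$ are near and have balanced centers. Let $P$ be the set of those centers. By (1), each $c\in P$ has $|I(c)|\le m$, and so serves at most $2m$ points. It also follows that $|P|\ge6N/m$.

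Suppose $c\in P$ has no other center within $22r$, and take $x\in I(c)\cap A_m$. Every point of $B^\circ(x,10r)$ is within $11r$ of $c$, and is therefore served by $c$. Thus
$$|B^\circ(x,10r)|\le2|I(c)|\le2\min\{m,|B(x,2r)|\},$$
which means $R_m(x)\ge2r$.

Assume that fewer than $2N/m$ centers are idle. By Lemma 7, every center considered in the last paragraph is idle. So at least $4N/m$ centers of $P$ have another center within $22r$. Join two centers of $C$ when their distance is at most $22r$, and properly two-color a spanning tree of each component. One color contains at least half of those centers of $P$, and we let $Q$ be that part. Each member of $Q$ has a neighbor of the other color, which is not in $Q$. ∎

For a new set of centers $C'$, its *distance vector* $u$ has $u_x=d(x,C')$ for survivors and $u_x=0$ for $x\in S$. Minima and inequalities between vectors are coordinatewise.

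**Lemma 9.** *Let $0<\delta\le2$ and $\tau=\max\{1+\delta,2\delta\}$. Suppose that the set $F$ of survivors with $v_y>\tau r$ is nonempty. Let $\mu=\min_{y\in F}|B(y,\delta r)|$, and let $m$ be the least power of two with $m\ge\mu$. Then:*

*(i) $m\le N$, and every subset of $F$ with pairwise distances above $2\delta r$ has at most $2N/m$ points;*

*(ii) if at least $2N/m$ centers are idle, there is $C'$ with $|C'|\le|C|$ and $u\le\min\{v,\tau r\}$.*

*Proof.* For $y\in F$ the ball $B(y,\delta r)$ contains only far points. So $\mu\le N$, and hence $m\le N$. For a subset as in (i) these balls are disjoint, so it has at most $N/\mu\le2N/m$ points.

For (ii), take a maximal such subset $Y$ and replace $|Y|$ idle centers by $Y$. Every point of $F$ is within $2\delta r\le\tau r$ of $Y$. Any other survivor is within $\tau r\le4r$ of its old center. That center is therefore not idle, and it stays open. ∎

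The following exchange lemma is the main step. It truncates all distances at $\lambda r$ without adding a center. Some points are hurt, but proportionally many gain, and the gain grows with $\lambda$ while the damage does not.

**Lemma 10.** *Let $\lambda\ge4$ and $w=\min\{v,\lambda r\}$. There are centers $C'$ with $|C'|\le|C|$, and sets $G,H\subseteq X$ with $|H|\le4|G|\le4N$, such that*

- *$u\le w+22r\cdot\mathbf 1_H$;*
- *$u_x\le2r$ and $w_x\ge(\lambda-2)r$ for all $x\in G$.*

*Proof.* Take $F,\mu,m$ from Lemma 9 with $\delta=2$, so that $\tau=4$. If $F$ is empty, use $C'=C$. If at least $2N/m$ centers are idle, use Lemma 9(ii). In both cases take $G=H=\emptyset$.

Otherwise Lemma 8 provides a set $Q$. Let $Y$ be a maximal set of survivors with $v_y>\lambda r$ and pairwise distances above $4r$. By Lemma 9(i), $|Y|\le|Q|$. Obtain $C'$ by replacing $|Y|$ centers of $Q$ by $Y$. Let $H$ be the set of points served by the closed centers, and let $G=\bigcup_{y\in Y}B(y,2r)$.

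These balls are disjoint, contain only far points, and have at least $\mu$ points each. So
$$|H|\le2m|Y|\le4\mu|Y|\le4|G|\le4N.$$
The claims about points of $G$ follow from the triangle inequality.

A survivor with $v_x>\lambda r$ is within $4r\le w_x$ of $Y$. Any other survivor has $w_x=v_x$. It keeps its center if $x\notin H$. If $x\in H$, its old center is within $22r$ of $C\setminus Q\subseteq C'$. ∎

*Proof of Theorem 5.* Let $C$ attain $V=\mathrm{OPT}_k^z$. Then $V$ is the norm of $v$ with its $z$ largest entries set to zero. Let $r$ be the $(N+1)$-st largest entry of $v$. (If this entry is zero, apply the upper bounds below with $r>0$ and let $r\to0$.) At least $N-z\ge N/2$ of the retained entries are at least $r$. Hence
$$V\ge r\,\varphi(N/2)\ge r\,\varphi(N)/2.\tag{2}$$

For (a), apply Lemma 10 with $\lambda=110p$. By convexity, a point of $H$ has
$$u_x^p-w_x^p\le\big((\lambda+22)^p-\lambda^p\big)r^p\le(e^{1/5}-1)(\lambda r)^p\le0.23(\lambda r)^p.$$
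By Bernoulli's inequality, a point of $G$ has
$$w_x^p-u_x^p\ge\big((\lambda-2)^p-2^p\big)r^p\ge\Big(1-\frac{2p}\lambda-\frac2\lambda\Big)(\lambda r)^p\ge0.96(\lambda r)^p.$$
All other points have $u_x\le w_x$. Since $|H|\le4|G|$ and $4\cdot0.23<0.96$,
$$\sum_xu_x^p\le\sum_xw_x^p\le V^p+z(\lambda r)^p.$$
The first inequality in (2) gives $r^p\le2V^p/N$, which proves (a).

For (b), Lemma 10 gives $f(w)\ge(\lambda-2)r\,\varphi(|G|)$ and $\varphi(|H|)\le4\varphi(|G|)$. Therefore
$$f(u)\le\Big(1+\frac{88}{\lambda-2}\Big)f(w)\le\Big(1+\frac{88}{\lambda-2}\Big)\big(V+\lambda r\,\varphi(z)\big).$$
Put $\theta=\sqrt{\varphi(z)/\varphi(N)}\le1$ and $\lambda=2+7/\theta$. By (2), $\lambda r\varphi(z)\le2\lambda\theta^2V\le18\theta V$. So
$$f(u)\le(1+13\theta)(1+18\theta)V\le(1+265\theta)V.$$

Finally, suppose that the values $m<N/K$ are skipped and $|C|\le K$. It suffices to show that the value $m$ in Lemma 10 was not skipped. If it was, let $m_0<2N/K$ be the smallest value used. Some survivor has $|B(y,2r)|\le m\le m_0$, so every $x\in A_{m_0}$ has $|B(x,2r)|\le m_0$. At least $7N$ of these points are near. By (1) they need at least $7N/m_0>K$ centers, a contradiction. ∎

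### 4.3 A small loss for every norm

For norms such as $\ell_\infty$, the function $\varphi$ does not grow, and Theorem 5 gives only a constant. We show that the loss exceeds $1+O(\varepsilon)$ in only a few ranges of the optimal cost. Those ranges can be repaired directly.

**Theorem 11.** *For every instance, every norm and all $z$ and $\varepsilon$, there exists a $(1+\varepsilon)$-universal set of size $O(\frac z\varepsilon\log^2\frac z\varepsilon)$.*

*Proof.* We obtain the factor $(1+\varepsilon)^2$, which suffices after rescaling $\varepsilon$. Let $N$ be the least power of two with $N\ge2z/\varepsilon$. We may assume $8N<n$. Put $\sigma_m=\min_{x\in A_m}\rho_m(x)$.

Call $k$ *bad* if $\mathrm{OPT}_k(X\setminus S_N)>(1+\varepsilon)^2\mathrm{OPT}_k^z$. Fix a bad $k$, and define $C,V,v,r$ as in the proof of Theorem 5. Lemma 10 with $\lambda=4$ gives
$$\mathrm{OPT}_k(X\setminus S_N)\le V+4rz+88Nr\le V+92Nr.$$
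Since $k$ is bad, it follows that $r>0$. Together with (2) we get
$$r\le V\le92Nr/\varepsilon.\tag{3}$$

We claim that
$$\varepsilon r<\sigma_m\le10N^3r\quad\text{for some }m.\tag{4}$$

Let $\bar v=\min\{v,r\}$. The $N$ largest entries of $v$ become $r$ in $\bar v$. Setting any $z$ of these entries of $\bar v$ to zero gives a vector of norm at most $V$, by symmetry and monotonicity. The average of all such vectors is at least $(1-z/N)\bar v$. Hence
$$f(\bar v)\le V/(1-z/N)\le(1+\varepsilon)V.$$
As $k$ is bad, no set of at most $k$ centers has $u\le\min\{v,(1+\varepsilon)r\}$.

Apply Lemma 9 with $\delta=\varepsilon$, so that $\tau=1+\varepsilon$. We conclude that $F$ is nonempty and that, for the resulting $m$, fewer than $2N/m$ centers are idle. Some survivor $y$ has $|B(y,\varepsilon r)|\le m$, so $\sigma_m\ge\rho_m(y)>\varepsilon r$.

Suppose $\sigma_m>10N^3r$. Take $x\in A_m$ and consider the radii $t_i=2r\cdot5^i$ for $0\le i\le\log N+1$. They are all at most $10N^3r$, so every ball $B(x,t_i)$ has between 1 and $m\le N$ points. Hence $|B(x,t_{i+1})|\le2|B(x,t_i)|$ for some $i\le\log N$, and then $R_m(x)\ge t_i\ge2r$.

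By Lemma 7, all near points of $A_m$ therefore have idle centers. There are at least $7N$ such points, and by (1) each center serves at most $m$ of them. This gives at least $7N/m$ idle centers, a contradiction. So (4) holds.

By (3), (4) and $1/\varepsilon\le N$, for every bad $k$ the value $\mathrm{OPT}_k^z$ lies in one of at most $\log(2N)$ intervals
$$\big[\sigma_m/(10N^3),\ 92N^3\sigma_m\big],\qquad\sigma_m>0.$$
Split each interval into $O(\varepsilon^{-1}\log N)$ pieces whose endpoints have ratio at most $1+\varepsilon$. For each piece that contains an optimal value, let $j$ be the least index with $\mathrm{OPT}_j^z$ in the piece, and add $O_j$ to $S_N$.

The resulting set $S'$ has the claimed size. If $\mathrm{OPT}_k^z$ lies in the piece of $j$, then $k\ge j$ and
$$\mathrm{OPT}_k(X\setminus S')\le\mathrm{OPT}_j(X\setminus O_j)=\mathrm{OPT}_j^z\le(1+\varepsilon)\mathrm{OPT}_k^z.$$
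This covers every bad $k$, and $S_N$ handles the others. ∎

## 5. HIERARCHICAL CLUSTERING WITH OUTLIERS

A hierarchical clustering of $Y$ starts with every point as the center of its own cluster. Each step closes one center and hands its whole cluster to another open center. The cost of level $k$ is the norm of the distances to the assigned centers when $k$ centers remain. For $\ell_\infty$ this is the model of [6, 12].

The next lemma is the nesting argument of Lin et al. [13]. We include the proof to show that it works for any norm.

**Lemma 12.** *Given an $\alpha$-approximate $k$-clustering of $Y$ for every $k$, one can build in polynomial time a hierarchical clustering whose level $k$ costs at most $24\alpha\cdot\mathrm{OPT}_k(Y)$ for every $k\le|Y|$.*

*Proof.* Let $C_k$ be the given solution with at most $k$ centers, and let $a_k$ be its cost. We may assume that $a_k$ is nonincreasing and that $a_{|Y|}=0$. For an integer $i$, let $k_i$ be the least $k$ with $a_k\le6^i$. Start from singletons and run stages $i=i_0,i_0+1,\dots$, where $i_0$ is small enough that $a_{k_{i_0}}=0$.

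In stage $i$, group the open centers by their closest point in $C_{k_i}$. In each group keep the center closest to that point, and merge the others into it one at a time. At most $k_i$ centers remain. If a point $x$ moves from center $c$ to center $c'$, then
$$d(x,c')\le d(x,c)+2d(c,C_{k_i})\le3d(x,c)+2d(x,C_{k_i}).$$
So all clusterings of stage $i_0$ have cost zero. By induction, all clusterings up to the end of stage $i$ cost at most $3\cdot4\cdot6^{i-1}+2\cdot6^i=4\cdot6^i$.

If $a_k=0$, level $k$ is reached by stage $i_0$. If $6^{i-1}<a_k\le6^i$, it is reached by stage $i$ and costs at most $24a_k$. ∎

Combining Lemma 12 with Theorem 5(b) gives the following.

**Corollary 13.** *Delete the first $O(z\log z)$ points of the ranking. For every norm, the remaining points have a hierarchical clustering whose level $k$ costs $O(1)\cdot\mathrm{OPT}_k^z$, for all levels $k$.*

The hierarchy depends on the norm, but the deleted set does not. The construction takes polynomial time whenever ordinary clustering under the norm has a polynomial-time constant-factor approximation. This holds for $k$-center [7], for $k$-median and $k$-means [8], and for general norms under the oracle access of [3]. By Lemma 1, the number of deleted points is optimal up to a constant factor.

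## 6. CONCLUSIONS

For $k$-median and $k$-means, outliers can be removed before $k$ or the objective is known, at an arbitrarily small loss. The worst-case number of deletions needed is $\Theta(z\log z)$ for fixed $\varepsilon$. In general it lies between $\Omega(z\log z+z/\varepsilon)$ and $O(\frac z\varepsilon\log\frac z\varepsilon)$, and we leave this logarithmic gap open. Our constants are large and we have not optimized them.

## APPENDIX

## A. PROOFS OF SECTION 4.1.2

*Proof of Lemma 3.* Let $q=2^{1/3}$ and $L=200$. For $1\le i\le t$ put $a_i=tL^{2i}$ and $b_i=tL^{4t+2-2i}$, so that
$$a_1<\dots<a_t<b_t<\dots<b_1.$$
The space $M=X$ has points $c_i,o_i$ for $1\le i\le t$ and points $y_l$ for $1\le l\le Lb_1$. Thus $t=\Theta(\log n)$.

Let $d(c_i,y_l)$ be $q^2$ for $l\le a_i$, $q$ for $a_i<l\le b_i$, and 1 for $l>b_i$. Let $d(c_i,c_j)=d(c_i,o_j)=1$ for $i\ne j$. All other distances between distinct points are 2. These values lie in $[1,2]$, so $d$ is a metric.

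Write $\mathrm{avg}_\ell(u)$ for the average of the $\ell$ largest absolute values in $u$. Up to normalization, define
$$f_i(u)=\max\big\{\mathrm{avg}_1(u)/q^2,\ \mathrm{avg}_{La_i}(u)/q,\ \mathrm{avg}_{Lb_i}(u)\big\}.$$
With center $c_i$ and outlier $o_i$, the cost under $f_i$ is at most $1+1/L$.

If $|S|<t$, some $o_i$ survives. Every single center then costs at least $q$ under $f_i$:

- The center $c_i$, and any center outside $\{c_1,\dots,c_t\}$, has a survivor at distance $2=q^3$.
- A center $c_j$ with $j>i$ has at least $a_j-t\ge La_i$ survivors at distance $q^2$.
- A center $c_j$ with $j<i$ has at least $b_j-t\ge Lb_i$ survivors at distance at least $q$.

Since $q/(1+1/L)>5/4$, the set $S$ fails for $k=1$. ∎

*Proof of Lemma 4.* Given a CNF formula with $\nu\ge1$ variables, build a graph as follows. The $2\nu$ literals and an extra vertex $g$ form a clique. Each variable has $s+2$ vertices adjacent to its two literals. Each clause has $s+2$ vertices adjacent to its literals and to $g$. A last vertex $e$ is adjacent only to $g$.

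Suppose that at most $s$ vertices are exempt from being dominated. The vertex $g$ and one literal per variable always form a dominating set. At least $\nu$ vertices are needed, one for each variable. A solution of size exactly $\nu$ consists of one literal per variable, because at least two vertices of each variable must be dominated. So $\nu$ vertices suffice exactly when the formula is satisfiable and $e$ is exempt.

Given $s+1$ formulas, take the disjoint union of their graphs, with distance 1 on edges and 2 between other distinct vertices. Let $k=\sum_i(\nu_i+1)-1$, and let $S$ be the output of the supposed algorithm. If some formula is satisfiable, then $\mathrm{OPT}_k^1\le1$, and so $\mathrm{OPT}_k(X\setminus S)\le1$. In that case $S$ contains the vertex $e$ of a satisfiable formula. Since $|S|\le s$, some formula has its vertex $e$ outside $S$. Discarding that formula does not change whether the list contains a satisfiable one.

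Now decide SAT by pruned self-reduction, as in [14]. Branch on one variable at a time, and after each round prune the list back to at most $s$ formulas. This takes polynomial time, so P = NP. ∎
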